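# HyNTP: A Short Proof of Exponential Synchronization from One Matrix Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main stability theorem for HyNTP, the hybrid clock synchronization algorithm of Guarro and Sanfelice. The setting is theirs: a strongly connected digraph, common gains, and network-wide communication events whose spacing lies between two positive bounds. Only one of their four inequalities is used. The proof builds a Lyapunov function that is constant during flows and contracts at every jump. The original model confines two clock states to be nonnegative. We prove the exponential bound with and without this constraint. Completeness of all maximal solutions holds without the constraint and is false with it. For the unconstrained model, we also show that feasibility of the remaining inequality is necessary for exponential stability and is equivalent to an eigenvalue test.

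## 1 Introduction

### 1.1 Motivation

Clocks in a network drift apart and can be compared only when messages are exchanged. HyNTP [1] handles this with two mechanisms. Each node continuously estimates the rate of its own oscillator, and at communication events it updates a consensus correction. The main result of [1], Theorem 4.6, gives conditions under which the synchronized states form a globally exponentially stable set.

The estimator drives the consensus loop and receives nothing back from it. The size of the coupling between them should therefore be irrelevant to stability. The proof in [1] nevertheless estimates this coupling in detail, after two changes of model, and uses an extra hypothesis to control it. We give a proof that needs only the direction of the coupling.

### 1.2 Background and Related Work

The closest work is [1], which contains the only earlier proof of the theorem known to us. The model, the matrix inequality, the estimation errors, and the splitting of the Laplacian all come from there. Consensus of integrators under intermittent communication is studied in [2].

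Our tools are standard. Evaluating a norm on the state predicted for the next jump is a familiar device for sampled-data systems [3], [4], and [1] applies it to the consensus variables. The associated matrix inequality for general linear impulsive systems appears in [5, Theorem 2.2]. Weighting a norm to suppress the off-diagonal part of a triangular matrix is classical [6, Section 5.6]. Necessary and sufficient conditions for periodically sampled consensus are given in [7], and Section 6 is an analogue for HyNTP. No result from these works is used without proof.

### 1.3 Contributions

The simplification comes from applying the prediction to the *entire* error. The Lyapunov function is then constant during flows, and the theorem reduces to one inequality for a block triangular matrix. For strongly connected digraphs, we obtain the following.

- Section 5 proves the theorem of [1] from its consensus inequality alone. It does not require a diagonalizable Laplacian, and it covers every initial value of the control input.
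- One correction to the statement is unavoidable. With the sign constraints that [1] places on the clock states, some maximal solutions are not complete (Remark 4.4). We prove the exponential bound for every solution of that model, and the full theorem with the constraints removed.
- Section 6 shows that, for the unconstrained model, the remaining hypothesis cannot be weakened. This section is not needed for the main proof.

### 1.4 Organization and Notation

Sections 2 and 3 set out the definitions and the problem. Section 4 states the theorem, Section 5 proves it, and Section 6 gives the converse. Section 7 compares the two proofs. Two routine lemmas are proved in the appendix.

*Notation:* We write $(x,y)$ for stacked column vectors, $\mathbf 1$ for the vector of ones, $|x|$ for the Euclidean norm, and $|x|_{\mathcal A}$ for the distance from $x$ to a set $\mathcal A$. For symmetric $P$, the relations $P\succ0$ and $P\prec0$ mean positive and negative definite. If $P\succ0$, then $\|x\|_P:=\sqrt{x^\top Px}$. A block marked $\star$ is one whose value is not needed.

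## 2 Preliminaries

### 2.1 Preliminaries on Graph Theory

Let $\mathcal G$ be a digraph on $n\ge2$ nodes, and let $\mathcal N(i)$ be the set of nodes that transmit to node $i$. The Laplacian is defined by
$$(\mathcal Lv)_i=\sum_{k\in\mathcal N(i)}(v_i-v_k).$$
The digraph is *strongly connected* if every node can be reached from every other along directed edges. The following standard fact is proved in Appendix A.1.

**Lemma 2.1.** *If $\mathcal G$ is strongly connected, then $\mathcal L$ has rank $n-1$, and there is a real nonsingular matrix $\mathcal T$ with first column $\mathbf 1/\sqrt n$ such that*
$$\mathcal T^{-1}\mathcal L\mathcal T=\begin{bmatrix}0&0\\0&\bar{\mathcal L}\end{bmatrix},\qquad \bar{\mathcal L}\in\mathbb R^{(n-1)\times(n-1)}.$$

Fix any such $\mathcal T$. The choice in [1] is the case where $\bar{\mathcal L}$ is diagonal. Let $\ell^\top$ be the first row of $\mathcal T^{-1}$, and let $S$ consist of the other rows. Then
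$$\ell^\top\mathcal L=0,\qquad S\mathcal L=\bar{\mathcal L}S,\qquad \ker S=\operatorname{span}\{\mathbf 1\}.\tag{1}$$

### 2.2 Preliminaries on Hybrid Systems

We use the framework of [3]. A hybrid system $(C,f,D,G)$ flows according to $\dot x=f(x)$ while $x\in C$, and may jump according to $x^+\in G(x)$ when $x\in D$. A solution $\phi(t,j)$ is indexed by the elapsed time $t$ and the number of jumps $j$. It is *maximal* if it has no proper extension, and *complete* if its domain is unbounded.

**Definition 2.2.** A closed set $\mathcal A$ is *globally exponentially stable* (GES) if all maximal solutions are complete and there are $\kappa,\alpha>0$ such that every solution satisfies
$$|\phi(t,j)|_{\mathcal A}\le\kappa\exp(-\alpha(t+j))\,|\phi(0,0)|_{\mathcal A}\qquad\forall(t,j)\in\operatorname{dom}\phi.\tag{2}$$

## 3 Problem Statement

Node $i$ has an internal clock $\tau_i^*$ and an adjustable clock $\tilde\tau_i$, with
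$$\dot\tau_i^*=a_i,\qquad \dot{\tilde\tau}_i=a_i+u_i.$$
Here $a_i$ is an unknown constant and $u_i$ is the control input. All nodes read their neighbors' adjustable clocks at common event times. The first event occurs by time $T_2$, and the gaps between events lie in $[T_1,T_2]$, where $0<T_1\le T_2$.

**Problem 3.1.** Given a desired rate $\sigma^*>0$, find conditions on the gains of HyNTP under which $\tilde\tau_i-\tilde\tau_k\to0$ and $\dot{\tilde\tau}_i\to\sigma^*$ exponentially, for all nodes $i,k$, all initial conditions, and all admissible event times.

## 4 Distributed Hybrid Controller and Main Result

Put $e_i=\tilde\tau_i-r$, where $\dot r=\sigma^*$. The controller has a consensus state $\eta$ and estimates $\hat a,\hat\tau$ of $a,\tau^*$. A timer $\tau$ holds the time left until the next event. The state is
$$x=(e,u,\eta,\tau^*,\hat a,\hat\tau,\tau)\in\mathcal X:=\mathbb R^{6n}\times[0,T_2].$$
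The closed loop $\mathcal H$ has $C=\mathcal X$, $D=\{x\in\mathcal X:\tau=0\}$, and the maps of [1, (14)]:
$$
f(x)=\begin{bmatrix}a+u-\sigma^*\mathbf 1\\ h\eta-\mu(\hat\tau-\tau^*)\\ h\eta\\ a\\ -\mu(\hat\tau-\tau^*)\\ \hat a-(\hat\tau-\tau^*)\\ -1\end{bmatrix},\qquad
G(x)=\begin{bmatrix}e\\ -\gamma\mathcal Le-\hat a+\sigma^*\mathbf 1\\ -\gamma\mathcal Le\\ \tau^*\\ \hat a\\ \hat\tau\\ {[T_1,T_2]}\end{bmatrix}.\tag{3}
$$
The synchronization set is
$$\mathcal A=\{x\in\mathcal X:\ e\in\operatorname{span}\{\mathbf 1\},\ \eta=0,\ \hat a=a,\ \hat\tau=\tau^*,\ u=\eta-\hat a+\sigma^*\mathbf 1\}.$$
In [1], the state is confined to $\mathcal X_+:=\{x\in\mathcal X:\tau^*,\hat\tau\in\mathbb R^n_{\ge0}\}$. We write $\mathcal H_+$ and $\mathcal A_+$ for the system and set obtained by intersecting $C$, $D$, and $\mathcal A$ with $\mathcal X_+$.

**Lemma 4.1.** *Every maximal solution to $\mathcal H$ is complete, and $t\le T_2(j+1)$ on the domain of every solution.*

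The proof is in Appendix A.2. To state the theorem, define as in [1]
$$A_{f_2}=\begin{bmatrix}0&I\\0&hI\end{bmatrix},\qquad A_{g_2}=\begin{bmatrix}I&0\\-\gamma\bar{\mathcal L}&0\end{bmatrix},$$
with blocks of size $n-1$, and put $M(\nu):=\exp(A_{f_2}\nu)A_{g_2}$.

**Theorem 4.2.** *Let $\mathcal G$ be strongly connected, and let $T_2\ge T_1>0$, $\mu>0$, $h\in\mathbb R$, and $\gamma>0$. Suppose that some $P_1\succ0$ satisfies*
$$M(\nu)^\top P_1M(\nu)-P_1\prec0\qquad\forall\nu\in[T_1,T_2].\tag{4}$$
*Then:*

1. *The set $\mathcal A$ is GES for $\mathcal H$.*
2. *Every solution to $\mathcal H_+$ satisfies (2) with $\mathcal A_+$ in place of $\mathcal A$, with the same constants.*

**Remark 4.3.** Condition (4) is [1, (20)]. Theorem 4.6 of [1] also assumes two Lyapunov inequalities for the estimator, [1, (18), (19)], and the scalar inequality
$$\big|\exp(\bar\kappa_1T_2/\alpha_2)\,(1-\bar\kappa_2/\alpha_2)\big|<1,$$
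which is [1, (21)] and whose constants are built from the three Lyapunov matrices. We use none of these three conditions.

**Remark 4.4.** Completeness cannot be added to item 2, although [1] asserts it. Take $x\in\mathcal X_+$ with $\tau=T_2$, $\tau_1^*=\hat\tau_1=0$, and $\hat a_1=-1$. No jump is possible because $\tau\ne0$. No flow in $\mathcal X_+$ is possible because $\dot{\hat\tau}_1=-1$. The maximal solution to $\mathcal H_+$ from $x$ is thus a single point, whatever the gains. Passing to $\mathcal H$ removes this obstruction and leaves the update laws unchanged.

## 5 Key Properties of the Closed-Loop System

### 5.1 Error Model

Define the errors
$$\varepsilon_a=a-\hat a,\qquad\varepsilon_\tau=\hat\tau-\tau^*,\qquad\varepsilon_u=u-\eta+\hat a-\sigma^*\mathbf 1,$$
and set $y=(z,q,w)$, where
$$z=(Se,\ S\eta),\qquad q=(\varepsilon_u,\ \ell^\top\eta),\qquad w=(\varepsilon_a,\ \sqrt\mu\,\varepsilon_\tau).$$
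Thus $z$ is the disagreement, $q$ collects what a jump erases, and $w$ is the estimation error.

**Lemma 5.1.** *There are $c,c'>0$ such that $c|x|_{\mathcal A}\le|y|\le c'|x|_{\mathcal A}$ on $\mathcal X$. Along solutions to $\mathcal H$, we have $\dot y=Fy$ during flows and $y^+=Jy$ at jumps, for constant matrices of the form*
$$F=\begin{bmatrix}A_{f_2}&\star&\star\\0&\star&\star\\0&0&A_w\end{bmatrix},\quad J=\begin{bmatrix}A_{g_2}&0&0\\0&0&0\\0&0&I\end{bmatrix},\quad A_w=\begin{bmatrix}0&\sqrt\mu\,I\\-\sqrt\mu\,I&-I\end{bmatrix}.\tag{5}$$

*Proof.* Write $x=(\xi,\tau)$. The vector $y$ is affine in $\xi$. It vanishes exactly on $\mathcal A$, by (1) and the identity $(\ell^\top\eta,S\eta)=\mathcal T^{-1}\eta$. Hence $y=E(\xi-\xi_0)$ and $\mathcal A=(\xi_0+\ker E)\times[0,T_2]$ for some $E$ and $\xi_0$. If $p$ is the orthogonal projection of $\xi-\xi_0$ onto $(\ker E)^\perp$, then $|x|_{\mathcal A}=|p|$ and $y=Ep$. Since $E$ is injective on that subspace, the first claim follows.

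During flows, (3) gives
$$\dot e=\eta+\varepsilon_u+\varepsilon_a,\qquad\dot\eta=h\eta,\qquad\dot\varepsilon_u=-2\mu\varepsilon_\tau,\qquad\dot\varepsilon_a=\mu\varepsilon_\tau,\qquad\dot\varepsilon_\tau=-\varepsilon_a-\varepsilon_\tau.\tag{6}$$
This yields $F$. At jumps, $e$ and $w$ are unchanged, $\varepsilon_u^+=0$, and $\eta^+=-\gamma\mathcal Le$. By (1), $\ell^\top\eta^+=0$ and $S\eta^+=-\gamma\bar{\mathcal L}Se$. This yields $J$. ∎

### 5.2 Parameter Estimator

**Lemma 5.2.** *If $\nu>0$ and $w\ne0$, then $|\exp(A_w\nu)w|<|w|$.*

*Proof.* Along $\dot w=A_ww$, with $w=(w_1,w_2)$, we have $\frac{d}{dt}|w|^2=-2|w_2|^2$. So $|w(\nu)|<|w(0)|$ unless $w_2\equiv0$ on $[0,\nu]$. In that case $\sqrt\mu\,w_1=-\dot w_2-w_2\equiv0$ as well, so $w(0)=0$. ∎

### 5.3 Proof of Theorem 4.2

*Step 1: one communication cycle is a contraction.* By (5), a jump followed by a flow of duration $\nu$ acts on $y$ by
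$$\exp(F\nu)J=\begin{bmatrix}M(\nu)&0&B_1(\nu)\\0&0&B_2(\nu)\\0&0&\exp(A_w\nu)\end{bmatrix},\tag{7}$$
where $B_1$ and $B_2$ are continuous. For $\nu\in[T_1,T_2]$, condition (4) says that $\|M(\nu)z\|_{P_1}<\|z\|_{P_1}$ whenever $z\neq0$. Lemma 5.2 gives the corresponding inequality for the last diagonal block. By compactness of $[T_1,T_2]$ and of the unit spheres, there are $\rho\in(0,1)$ and $b>0$ such that
$$\|M(\nu)z\|_{P_1}\le\rho\|z\|_{P_1},\qquad|\exp(A_w\nu)w|\le\rho|w|,\qquad\|B_1(\nu)w\|_{P_1}+|B_2(\nu)w|\le b|w|$$
for all $z$, $w$, and $\nu\in[T_1,T_2]$. Choose $K>0$ so large that $\theta:=\rho+b/K<1$, and define the norm
$$\|y\|:=\|z\|_{P_1}+|q|+K|w|.$$
Then
$$\|\exp(F\nu)Jy\|\le\rho\|z\|_{P_1}+(b+K\rho)|w|\le\theta\|y\|\qquad\forall\nu\in[T_1,T_2].\tag{8}$$

*Step 2: measure the error predicted for the next event.* Let
$$V(x):=\|\exp(F\tau)\,y\|.$$
The matrices $\exp(\pm F\tau)$ are bounded for $\tau\in[0,T_2]$. Hence Lemma 5.1 and the equivalence of norms give $c_1,c_2>0$ with
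$$c_1|x|_{\mathcal A}\le V(x)\le c_2|x|_{\mathcal A}\qquad\forall x\in\mathcal X.$$
During flows, $\dot\tau=-1$ and $\dot y=Fy$, so $\exp(F\tau)y$ is constant, and so is $V$. At a jump, $V$ changes from $\|y\|$ to $\|\exp(F\nu)Jy\|$ for some $\nu\in[T_1,T_2]$. By (8), every solution satisfies $V(\phi(t,j))\le\theta^jV(\phi(0,0))$, and therefore
$$|\phi(t,j)|_{\mathcal A}\le\frac{c_2}{c_1}\,\theta^j\,|\phi(0,0)|_{\mathcal A}.$$
Lemma 4.1 gives completeness and $j+1\ge(t+j)/(1+T_2)$. Thus (2) holds with
$$\kappa=\frac{c_2}{c_1\theta},\qquad\alpha=\frac{\ln(1/\theta)}{1+T_2}.$$
This proves item 1.

For item 2, note that every solution to $\mathcal H_+$ is a solution to $\mathcal H$. For $x\in\mathcal X_+$, the nearest point of $\mathcal A$ has both its $\tau^*$ and $\hat\tau$ components equal to $(\tau^*+\hat\tau)/2\in\mathbb R^n_{\ge0}$. That point lies in $\mathcal A_+$, so $|x|_{\mathcal A_+}=|x|_{\mathcal A}$. ∎

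Both $\tilde\tau_i-\tilde\tau_k=e_i-e_k$ and $\dot{\tilde\tau}_i-\sigma^*=\dot e_i$ are linear functions of $y$, by (1) and (6). Condition (4) therefore solves Problem 3.1 for $\mathcal H$.

**Remark 5.3.** The reduction in [1, Section 5.1] sets $\varepsilon_u\equiv0$. By (6), the printed flow map does not preserve this identity. It would do so with $\dot u=h\eta+\mu(\hat\tau-\tau^*)$, which may be what was intended. That change gives $\dot\varepsilon_u=0$ and alters only a $\star$ block of $F$. The proof above therefore covers both signs.

## 6 Necessity of the Matrix Inequality

Let $\psi(\nu):=\int_0^\nu\exp(hs)\,ds$. This function is positive and increasing for $\nu>0$.

**Proposition 6.1.** *Let $\mathcal G$ be strongly connected, and let $T_2\ge T_1>0$, $\mu>0$, $h\in\mathbb R$, and $\gamma>0$. The following are equivalent:*

- *(a) Some $P_1\succ0$ satisfies (4).*
- *(b) The set $\mathcal A$ is GES for $\mathcal H$.*
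- *(c) Every nonzero eigenvalue $\lambda$ of $\mathcal L$ satisfies $\gamma\psi(T_2)<2\operatorname{Re}\lambda/|\lambda|^2$.*

*Proof.* Direct computation gives
$$M(\nu)=\begin{bmatrix}R(\nu)&0\\-\gamma\exp(h\nu)\bar{\mathcal L}&0\end{bmatrix},\qquad R(\nu):=I-\gamma\psi(\nu)\bar{\mathcal L}.$$
By Lemma 2.1, the eigenvalues of $\bar{\mathcal L}$ are the nonzero eigenvalues of $\mathcal L$. Expanding $|1-\gamma\psi(T_2)\lambda|^2$ shows that (c) holds exactly when $R_2:=R(T_2)$ has spectral radius less than one.

(a)⇒(b). This is Theorem 4.2.

(b)⇒(c). Start from a point of $\mathcal A$ with $\tau=0$, replace its $e$ component by an arbitrary $e_0$, and always reset the timer to $T_2$. By (7), the value of $Se$ at $(jT_2,j)$ is $R_2^jSe_0$. This tends to zero by (b). Since $S$ is surjective, $R_2^j\to0$.

(c)⇒(a). The matrix $Q=\sum_{k\ge0}(R_2^k)^\top R_2^k\succ0$ satisfies $R_2^\top QR_2=Q-I$. So $R_2$ has operator norm $\beta<1$ with respect to $\|\cdot\|_Q$. For $\nu\in[T_1,T_2]$,
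$$R(\nu)=(1-s)I+sR_2,\qquad s=\psi(\nu)/\psi(T_2)\in(0,1].$$
The operator norm of $R(\nu)$ is therefore at most $1-(1-\beta)\psi(T_1)/\psi(T_2)<1$. With $P_1=\operatorname{diag}(Q,\delta I)$, the left side of (4) equals
$$\operatorname{diag}\big(R(\nu)^\top QR(\nu)-Q+\delta\gamma^2\exp(2h\nu)\bar{\mathcal L}^\top\bar{\mathcal L},\ -\delta I\big).$$
For small $\delta>0$, this is negative definite for all $\nu\in[T_1,T_2]$. ∎

## 7 Comparisons and Examples

### 7.1 Comparison with the Original Proof

The argument in [1, Section 5] introduces three auxiliary hybrid systems. Six lemmas transfer solutions, distances, and stability between models, and a separate proposition treats the estimator. Its Lyapunov function predicts the consensus variables as if the estimation error were zero. This leaves a cross term during flows, which is bounded by Young's inequality. The resulting growth is weighed against the decrease at jumps through [1, (21)], and a recursion with a forcing term is then unrolled.

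In Section 5.3, the prediction $\exp(F\tau)y$ includes the effect of the estimation error. There is no growth during flows and no forcing term to sum. The coupling enters only through the number $b$, and any finite value will do. Keeping $\varepsilon_u$ as a coordinate also makes a reduced model unnecessary, so the estimate applies directly to all solutions.

### 7.2 Four Agents on a Ring

The four-agent examples of [1, Section 7] use an undirected ring with $h=-2$ and $\gamma=0.06$. The nonzero Laplacian eigenvalues are $2,2,4$. By Proposition 6.1, for this graph and this $h$, the set $\mathcal A$ is GES for $\mathcal H$ exactly when
$$0<\gamma\,(1-\exp(-2T_2))<1.$$
The gain $\gamma=0.06$ thus works for every $\mu>0$ and all $T_2\ge T_1>0$, and no Lyapunov matrices need to be computed.

## 8 Conclusion

Over one communication cycle, the HyNTP error evolves by a block triangular matrix. For a strongly connected digraph satisfying (4), its diagonal blocks are contractions, and a single weight makes the whole matrix a contraction. This gives the exponential bound of [1] for every solution. With the sign constraints on the clock states removed, it gives global exponential stability, for which feasibility of (4) is also necessary.

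## A Appendix

### A.1 Proof of Lemma 2.1

Suppose that $\mathcal Lv=c\mathbf 1$ with $v\in\mathbb R^n$. Evaluating at a largest entry of $v$ gives $c\ge0$, and evaluating at a smallest gives $c\le0$. So $c=0$. Then, if $v_i$ is a largest entry, so is $v_k$ for each $k\in\mathcal N(i)$. Strong connectivity forces $v$ to be constant.

Hence $\ker\mathcal L=\operatorname{span}\{\mathbf 1\}$ and $\mathbf 1\notin\operatorname{range}\mathcal L$. It follows that $\mathbb R^n=\operatorname{span}\{\mathbf 1\}\oplus\operatorname{range}\mathcal L$, and both summands are invariant under $\mathcal L$. Take any basis of the range as the last $n-1$ columns of $\mathcal T$. ∎

### A.2 Proof of Lemma 4.1

Since $f$ is affine, the solution of $\dot x=f(x)$ from any $x\in\mathcal X$ exists for all time. It stays in $C$ for exactly $\tau\le T_2$ time units and meets $D$ only at the end of that interval. A jump then returns it to $\mathcal X$ with $\tau\in[T_1,T_2]$. Every maximal solution therefore jumps infinitely often, and each flow interval has length at most $T_2$. ∎
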